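\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\ab}[1]{\langle #1\rangle}
\newcommand{\fr}{\mathrel{\#}}
\newcommand{\AND}{\mathrel{\&}}
\newcommand{\G}[1]{\mathsf{#1}}
\newcommand{\K}[1]{\mathtt{#1}}
\newcommand{\Name}{\mathit{Name}}
\newcommand{\lad}{\mathit{lad}}
\newcommand{\prev}{\mathit{prev}}
\newcommand{\ptr}{\mathit{ptr}}
\newcommand{\NPS}{\textsf{NonPermSat}}
\newcommand{\NLIN}{\textsf{NLIN}}
\newcommand{\NP}{\textsf{NP}}

\title{Non-permutative nominal constraints capture\\ nondeterministic linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Non-permutative nominal constraints are equations and freshness conditions on terms with binders, in which distinct variables may denote the same name. Their satisfiability problem is known to be \NP-complete. We measure their strength more exactly. Call a problem \emph{name-only} if all its variables stand for names. We show that, from linear size upwards, the size of a name-only problem needed to define a relation agrees up to constant factors with the time that a nondeterministic random access machine with advice needs to verify it. Satisfiability of name-only problems is complete for Grandjean's class \NLIN{} under linear-time reductions, even with one equation and one freshness constraint, and no deterministic multitape Turing machine decides it in linear time. Limiting the nesting of binders to $d$, where $2\le d\le n$, raises the size of name-only definitions from $n$ to $\Theta(n^2/d)$ in the worst case. Finally, when variables for terms are allowed, satisfiability with $k$ name variables is equivalent to satisfiability of Boolean circuits with $(1+o(1))k\log_2k$ inputs. No complexity hypothesis is used.
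\end{abstract}

\section{Introduction}

Logic programming languages and rewriting engines that manipulate programs or formulae must solve equations between terms with binders, modulo $\alpha$-equivalence. In nominal abstract syntax \cite{GP02} bound names are first-order data. If each name in binding position is a known constant, nominal unification \cite{UPG04} applies, and solvability can be decided in polynomial time.

Complete proof search also needs unknown names. Cheney's equivariant unification \cite{Che10} supplies them, together with unknown permutations. Lakin \cite{Lak11} studied a much smaller language, \emph{non-permutative nominal abstract syntax} (NPNAS), which has neither name constants nor permutations. Each name is written as a variable, and two variables may turn out to denote the same name. For example,
\begin{equation}\label{eq:pair}
  \ab{x}\ab{y}x=\ab{u}\ab{v}u
\end{equation}
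holds exactly when $x=y$ and $u=v$ are both true or both false.

The satisfiability problem \NPS{} for this language is \NP-complete \cite{LP09,Lak11}. Lakin gave a decision procedure and raised the question of improving its nondeterministic search. He also translated name-name equivariant unification into NPNAS, expressing that an unknown permutation is a bijection by one copy of \eqref{eq:pair} for each pair of names. \NP-completeness does not tell us how far either construction can be improved, because it ignores polynomial changes of size.

We answer these questions by studying \emph{shadowing}. An occurrence of a name refers to the nearest enclosing binder with the same value, just as a read from memory refers to the latest write at the same address. When the binders are variables, one equation can therefore express all the memory references of an unknown computation. Turning this into a simulation meets an obstacle. Equations modulo $\alpha$-equivalence match names bijectively, whereas a memory may hold the same value at many addresses. Our main construction overcomes this by defining the relation
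\[
  \bigwedge_{i,j\le n}\bigl(x_i=x_j\Longrightarrow y_i=y_j\bigr)
\]
with $O(n)$ symbols.

\subsection{Contributions}

A problem is \emph{name-only} if all its variables stand for names; Lakin's translation produces only such problems. We prove the following.
\begin{itemize}
\item Name-only problems simulate nondeterministic random access machines with constant overhead, and conversely (Theorem~\ref{thm:capture}). Their satisfiability is \NLIN-complete, even for one equation between $\lambda$-terms and one constraint $a\fr b$ (Theorem~\ref{thm:nlin}). Any improved search procedure would thus apply to all of \NLIN. We also obtain an unconditional lower bound: \NPS{} is not in deterministic linear time on multitape Turing machines (Theorem~\ref{thm:tm}).
\item For $2\le d\le n$, a name-only definition of size $n$ can be replaced by one of size $O(n^2/d)$ with at most $d$ nested binders, and this is optimal (Theorem~\ref{thm:depth}). Lakin's quadratic encoding of a bijection is therefore optimal among name-only definitions of bounded depth. Without a depth bound his translation can be made linear, whereas a solution-preserving translation in the other direction needs size $\Omega(n\log n)$ (Theorems~\ref{thm:forward} and~\ref{thm:back}).
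\item With variables for $\lambda$-terms, the best exponent in a running time $k^{\gamma k}$ times a polynomial, where $k$ counts the name variables, equals the best exponent for satisfiability of general Boolean circuits (Corollary~\ref{cor:exp}).
\end{itemize}

Section~\ref{sec:bg} fixes the constraint language and the machine model. Section~\ref{sec:fun} contains the main construction and Section~\ref{sec:sim} the simulation. Section~\ref{sec:eu} treats binder depth and equivariant unification, and Section~\ref{sec:k} treats the number of name variables. Sections~\ref{sec:rel} and~\ref{sec:conc} give related work and conclusions.

\section{Background}\label{sec:bg}

\subsection{Non-permutative nominal constraints}

We use the language of \cite{Lak11} over the signature of the $\lambda$-calculus. It has one name sort $N$, one data sort $\K{tm}$, and constructors
\[
 \K{var}:N\to\K{tm},\qquad \K{app}:\K{tm}*\K{tm}\to\K{tm},\qquad \K{lam}:[N]\K{tm}\to\K{tm}.
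\]
Terms are given by
\[
  t::=x\mid \ab{x}t\mid K\,t\mid(t,\ldots,t)\mid(),
\]
where $K$ is a constructor. A \emph{problem} is a well-typed conjunction of equations $t=t'$ and freshness constraints $x\fr t$. The variable $x$ in $\ab{x}t$ or $x\fr t$ must have sort $N$, and variables of this sort are \emph{name variables}.

A valuation sends name variables to elements of a countably infinite set $\Name$, not necessarily injectively. It sends other variables to $\alpha$-equivalence classes of ground trees. Instantiation may capture names. An equation is satisfied if its two sides become $\alpha$-equivalent, and $x\fr t$ is satisfied if the value of $x$ is not free in the value of $t$. When a valuation is understood we identify each variable with its value.

\begin{defi}[Size and depth]
The \emph{size} of a problem is its number of symbols, each occurrence of a variable counting as one. Its \emph{depth} is the greatest number of nested abstractions in it.
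\end{defi}

Consider a name-only term. Its \emph{skeleton} is the tree left when the identities of the variables are erased. A \emph{leaf} is an occurrence of a variable that is not in binding position. Under a valuation, a leaf \emph{refers to} the innermost abstraction above it whose variable has the same value. If there is none, the leaf is \emph{free}. The usual description of $\alpha$-equivalence by binding positions reads as follows.

\begin{lem}[Satisfaction by references]\label{lem:ref}
A valuation satisfies a name-only equation iff the two sides have the same skeleton and any two corresponding leaves either refer to corresponding abstractions or are both free with the same value. It satisfies a name-only constraint $x\fr t$ iff no free leaf of $t$ has the value of $x$.\qed
\end{lem}

\begin{defi}[Definitions of relations]
A \emph{definition} of $R\subseteq\Name^n$ is a name-only problem with distinguished variables $x_1,\ldots,x_n$, such that an assignment to these extends to a solution iff it belongs to $R$. The remaining variables are \emph{auxiliary}.
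\end{defi}

A definable relation is \emph{equivariant}, that is, closed under permutations of $\Name$. Equivalently, membership depends only on which entries of a tuple are equal. Whenever we use a definition inside another problem we give it its own auxiliary variables. Its arguments may be any variables, repeated or not.

We shall also use the swapping constraint of \cite[Lemma~6.1]{Lak11}. For $X$ and $Y$ of any one type,
\begin{equation}\label{eq:swap}
 \ab{x}\ab{y}X=\ab{y}\ab{x}Y\quad\text{holds iff}\quad X=(x\;y)\cdot Y .
\end{equation}
Indeed, neither $x$ nor $y$ is free in $\ab{y}\ab{x}Y$, so this term equals its image $\ab{x}\ab{y}((x\;y)\cdot Y)$ under the swapping.

\subsection{Nondeterministic linear time}

A \emph{machine} is a random access machine (RAM) with addition, as in \cite{GJ22}, extended by guessing. It has a fixed program and finitely many registers and arrays of natural numbers. Its instructions are
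\[
 r:=0,\quad r:=r',\quad r:=r'+1,\quad r:=r'+r'',\quad r:=A[r'],\quad A[r']:=r,
\]
a jump conditional on $r=r'$, a guess of a value for $r$, and acceptance. A run rejects by looping. The input is a list of numbers. It is placed at the start of the first array, its length is placed in the first register, and everything else is initially $0$.

\begin{defi}[Linear time]
A machine accepts an input \emph{within bound $T$} if some accepting run has at most $T$ steps and involves no number, including those of the input, greater than $T$. Consider inputs consisting of $n$ numbers of magnitude $O(n)$. A set of such inputs is in \NLIN{} if some machine accepts exactly its members, each within bound $O(n)$.
\end{defi}

This is Grandjean's class \cite{Gra94,GO98}. Completeness refers to many-one reductions computed by deterministic machines within bound $O(n)$. A name-only problem of size $n$ is presented to a RAM as $O(n)$ numbers, with its variables numbered by numbers of magnitude $O(n)$. It is presented to a Turing machine as a string, with the indices of variables in binary.

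\section{Functions in linear size}\label{sec:fun}

We write $\bar x$ for a list $x_1,\ldots,x_m$ and denote concatenation by juxtaposition. The term $(\bar x)$ is the tuple of the entries, and $\ab{\bar x}t$ is $\ab{x_1}\cdots\ab{x_m}t$. The list $z^m$ consists of $m$ copies of $z$. For two lists of length $m$, the \emph{ladder} is the term
\[
 \lad(\bar u;\bar v)=\bigl(v_1,\ab{u_1}\bigl(v_2,\ab{u_2}\cdots(v_m,\ab{u_m}())\cdots\bigr)\bigr).
\]
Its leaf $v_j$ lies below exactly the abstractions $u_1,\ldots,u_{j-1}$.

\subsection{Elementary relations}

\begin{defi}[Elementary constraints]
In the following, $z$, $\bar w$ and the primed variables are auxiliary. The number $m$ and the lengths of auxiliary lists are chosen so that the skeletons match.
\begin{align*}
\G{Apart}(\bar x;\bar c)&\ \triangleq\ z\fr(\bar x)\AND\ab{\bar c}(\bar x)=\ab{z^m}(\bar x)\\
\G{Avoid}(\bar u;\bar v)&\ \triangleq\ z\fr(\bar v)\AND\lad(\bar u;\bar v)=\lad(z^m;\bar v)\\
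\G{Distinct}(\bar c)&\ \triangleq\ \G{Avoid}(\bar c;\bar c)\\
\G{In}(\bar x;\bar c)&\ \triangleq\ \ab{\bar c}(\bar x)=\ab{\bar c'}(\bar x')\AND\G{Apart}(\bar x;\bar x')\\
\G{Same}(\bar x;\bar y)&\ \triangleq\ \ab{\bar x}(\bar x)=\ab{\bar y}(\bar y)\\
\G{Runs}(\bar y)&\ \triangleq\ \lad(\bar y;\bar y)=\lad(z^m;\bar w)
\end{align*}
\end{defi}

Each has size linear in the total length of its arguments.

\begin{lem}[Meaning of the elementary constraints]\label{lem:elem}
These problems define the following relations.
\begin{enumerate}
\item $\G{Apart}$: no $x_i$ occurs in $\bar c$.
\item $\G{Avoid}$: $u_i\ne v_j$ whenever $i<j$. Hence $\G{Distinct}$ says that the $c_i$ are pairwise distinct.
\item $\G{In}$: every $x_i$ occurs in $\bar c$.
\item $\G{Same}$: $x_i=x_j\Longleftrightarrow y_i=y_j$ for all $i,j$.
\item $\G{Runs}$: the positions at which any one name occurs in $\bar y$ form an interval.
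\end{enumerate}
\end{lem}
\begin{proof}
We use Lemma~\ref{lem:ref} throughout.

In (1) and (2) the freshness constraint can always be met by a new name $z$, and it makes all leaves on the right of the equation free. The equation then says that all leaves on the left are free.

In (3), a free leaf $x_i$ would force $x'_i=x_i$, contrary to $\G{Apart}$. If no leaf is free, take for $\bar c'\bar x'$ the image of $\bar c\bar x$ under an injection into new names.

In (4), the leaf $x_i$ refers to the greatest $j$ with $x_j=x_i$. This map $i\mapsto j$ determines, and is determined by, the equalities among the entries of $\bar x$.

In (5), leaf $j$ on the right either refers to abstraction $j-1$ or is free. So each $y_j$ must either equal $y_{j-1}$ or differ from all earlier entries, which is the stated condition. Conversely, let $z$ be new, and put $w_j=z$ in the first case and $w_j=y_j$ in the second.
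\end{proof}

The next lemma is a standard kind of fact about equality constraints; compare \cite{BK08}. We use it only for relations of bounded arity, so the size of the definition is immaterial.

\begin{lem}[Local relations]\label{lem:local}
Every equivariant relation $R\subseteq\Name^r$ with $r\ge1$ has a definition of depth at most $2$.
\end{lem}
\begin{proof}
Write $R$ as a conjunction of non-empty clauses over literals $x_i=x_j$ and $x_i\ne x_j$. Take auxiliary variables $a,b$ with $a\fr b$. Give each occurrence of a literal a variable $e$, constrained by $\G{Same}(x_ix_j;e\,a)$ for a positive literal and by $\G{Same}(x_ix_j;e\,b)$ for a negative one. Some value of $e$ is always possible, and $e=a$ is possible iff the literal is true. For a clause with variables $e_1,\ldots,e_q$, impose $g_1=e_1$, $\G{In}(g_h;g_{h-1}e_h)$ for $1<h\le q$, and $g_q=a$. These can be met iff some $e_h$ equals $a$.
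\end{proof}

\subsection{Stable rearrangements}

The constraint $\G{Same}$ can rearrange a list of \emph{distinct} names by an unknown permutation of positions. To rearrange a list with repetitions, we first replace each repeated entry by a pointer to its previous occurrence.

\begin{defi}[Pointers]
Let $\prev_{\bar x}(i)$ be the greatest $h<i$ with $x_h=x_i$, if there is one. Let $\bar s$ be a list of distinct names, as long as $\bar x$ and disjoint from it. The list $\ptr(\bar x,\bar s)$ has $i$th entry $s_h$ if $\prev_{\bar x}(i)=h$, and $x_i$ if $\prev_{\bar x}(i)$ is undefined.
\end{defi}

For example, if $a\ne b$ then the list $a,b,a,a,b$ becomes $a,b,s_1,s_3,s_2$.

\begin{lem}[Pointers by shadowing]\label{lem:ptr}
For $\bar x$ and $\bar s$ as above, $\lad(\bar x;\bar x)=\lad(\bar s;\bar p)$ holds iff $\bar p=\ptr(\bar x,\bar s)$. The entries of this list are pairwise distinct.
\end{lem}
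\begin{proof}
Leaf $i$ on the left refers to abstraction $\prev_{\bar x}(i)$ if this is defined, and is otherwise free with value $x_i$. Leaf $i$ on the right refers to abstraction $h<i$ iff $p_i=s_h$, and is free with value $x_i$ iff $p_i=x_i$. This proves the equivalence. The entries are distinct because $\prev_{\bar x}$ is injective, and first occurrences carry distinct names outside $\bar s$.
\end{proof}

Call a permutation $\sigma$ of positions \emph{stable for $\bar x$} if $i<j$ and $x_i=x_j$ imply $\sigma(i)<\sigma(j)$. For lists of a common length, with $\bar p,\bar p'$ auxiliary, put
\begin{align*}
\G{Move}_{\bar c,\bar s}(\bar x;\bar x')\ \triangleq\ {}&\G{Apart}(\bar x\bar x';\bar c)\AND\lad(\bar x;\bar x)=\lad(\bar s;\bar p)\\
&\AND\lad(\bar x';\bar x')=\lad(\bar c;\bar p')\AND\G{Same}(\bar s\bar c;\bar p\bar p').
\end{align*}

\begin{lem}[Moving a list]\label{lem:move}
Suppose that the $c_i$ are distinct and that $s_i=c_{\sigma(i)}$ for a permutation $\sigma$.
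\begin{enumerate}
\item If $\G{Move}_{\bar c,\bar s}(\bar x;\bar x')$ is satisfied, then $x'_{\sigma(i)}=x_i$ for all $i$.
\item If $x'_{\sigma(i)}=x_i$ for all $i$, the list $\bar x$ is disjoint from $\bar c$, and $\sigma$ is stable for $\bar x$, then the auxiliary variables can be chosen to satisfy it.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Lemma~\ref{lem:ptr} gives $\bar p=\ptr(\bar x,\bar s)$ and $\bar p'=\ptr(\bar x',\bar c)$. Since $s_i=c_{\sigma(i)}$, the last conjunct gives $p'_{\sigma(i)}=p_i$. We argue by induction on $i$. If $\prev_{\bar x}(i)$ is undefined, then $p'_{\sigma(i)}=x_i$ lies outside $\bar c$, so it equals $x'_{\sigma(i)}$. If $\prev_{\bar x}(i)=h$, then $p'_{\sigma(i)}=s_h=c_{\sigma(h)}$. As $\bar x'$ is disjoint from $\bar c$, this means that $\prev_{\bar x'}(\sigma(i))=\sigma(h)$. Hence $x'_{\sigma(i)}=x'_{\sigma(h)}=x_h=x_i$.

(2) Choose $\bar p$ and $\bar p'$ to be the two pointer lists. By stability, $\prev_{\bar x'}(\sigma(i))=\sigma(\prev_{\bar x}(i))$, each side being defined iff the other is. So $p'_{\sigma(i)}=p_i$. The map $c_j\mapsto p'_j$ is injective by Lemma~\ref{lem:ptr}, and it carries $\bar s\bar c$ to $\bar p\bar p'$. Thus the last conjunct holds too.
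\end{proof}

\subsection{The function constraint}

We can now express that $\bar y$ is a function of $\bar x$. We group the pairs $(x_i,y_i)$ by their second components and check that no first component occurs in two groups. Each pair is listed twice, once to supply a leaf and once to supply a binder. A stable sort puts the leaves of each group before its binders, so that each leaf is compared with the earlier groups only.

\begin{thm}[Function constraints]\label{thm:fun}
The relation on lists $\bar x,\bar y$ of length $n$ given by
\[
 x_i=x_j\Longrightarrow y_i=y_j\qquad\text{for all }i,j
\]
has a definition $\G{Fun}(\bar x;\bar y)$ of size $O(n)$.
\end{thm}
\begin{proof}
Take auxiliary lists $\bar e,\bar f$ of length $n$ and $\bar c,\bar s,\bar u,\bar v,\bar w$ of length $2n$. The definition is
\begin{align*}
&\G{Distinct}(\bar c)\AND\G{Distinct}(\bar s)\AND\G{In}(\bar s;\bar c)\\
\AND{}\ &\G{Move}_{\bar c,\bar s}(\bar y\bar y;\bar w)\AND\G{Runs}(\bar w)\\
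\AND{}\ &\G{Move}_{\bar c,\bar s}(\bar x\bar e;\bar v)\AND\G{Move}_{\bar c,\bar s}(\bar f\bar x;\bar u)\AND\G{Avoid}(\bar u;\bar v).
\end{align*}

Suppose it is satisfied. By the first line, $s_i=c_{\sigma(i)}$ for a permutation $\sigma$ of $\{1,\ldots,2n\}$. By Lemma~\ref{lem:move}(1), for $i\le n$ we have
\[
 w_{\sigma(i)}=w_{\sigma(n+i)}=y_i,\qquad v_{\sigma(i)}=x_i,\qquad u_{\sigma(n+i)}=x_i.
\]
Let $y_i\ne y_j$. These two names occupy disjoint intervals of $\bar w$, and by symmetry we may assume that the interval of $y_i$ comes first. Then $\sigma(n+i)<\sigma(j)$, and $\G{Avoid}$ gives $x_i=u_{\sigma(n+i)}\ne v_{\sigma(j)}=x_j$.

Conversely, suppose that the relation holds. Give the entries of $\bar c\bar e\bar f$ distinct new names. Sort $\bar y\bar y$ stably, using any linear order on names, and let $\sigma(i)$ be the new position of entry $i$. Put $s_i=c_{\sigma(i)}$, and let $\bar w,\bar v,\bar u$ be the rearrangements of $\bar y\bar y,\bar x\bar e,\bar f\bar x$ by $\sigma$. The first line and $\G{Runs}(\bar w)$ can then be satisfied.

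The permutation $\sigma$ is stable for $\bar y\bar y$. It is also stable for $\bar x\bar e$ and $\bar f\bar x$, because two positions with equal entries in either list have equal entries in $\bar y\bar y$. Lemma~\ref{lem:move}(2) therefore deals with the three $\G{Move}$ constraints.

Finally, suppose that $u_a=v_b$. Then $a=\sigma(n+i)$ and $b=\sigma(j)$ for some $i,j\le n$ with $x_i=x_j$. Hence $y_i=y_j$, and since $j<n+i$, stability gives $b<a$. So $\G{Avoid}(\bar u;\bar v)$ can be satisfied.
\end{proof}

If $\bar c$ has distinct entries and contains every $x_i$, then $\G{Fun}(\bar c\bar x;\bar w\bar y)$ says that $y_i=w_j$ for the $j$ with $x_i=c_j$. Thus $n$ look-ups in an unknown table of length $m$ cost $O(n+m)$ symbols.

\section{Simulating random access machines}\label{sec:sim}

\subsection{Encoding runs}

We first remove addition by the usual device of tables for half-words.

\begin{lem}[Removing addition]\label{lem:add}
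For each machine $M$ there is a machine without the instruction $r:=r'+r''$ that accepts the same inputs, and does so within bound $O(T)$ whenever $M$ does so within bound $T$.
\end{lem}
\begin{proof}
The new machine guesses $b\ge2$. Using two nested loops and increments, it marks each address $j<b^2$ as valid and fills arrays so that $j=H[j]b+L[j]$, $L[j]<b$ and $S[j]=H[j]+L[j]$. The valid address $\lceil h,l\rceil$ with given digits $h,l$ can then be found by a guess and a constant number of tests.

To add $u$ and $v$, the machine checks that both are valid. It computes $s=S[\lceil L[u],L[v]\rceil]$, which is valid as $2b-2<b^2$, and $s'=S[\lceil H[u],H[v]\rceil]$. It increments $s'$ if $H[s]=1$, and returns $\lceil s',L[s]\rceil$. It rejects if a test fails. Every sum returned is correct. If $b$ is least with $b^2>T$, then all sums up to $T$ can be computed and the tables cost $O(T)$.
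\end{proof}

\begin{lem}[Encoding runs]\label{lem:run}
Fix a machine $M$. For $1\le n\le T$ there is a name-only problem $\G{Run}_{n,T}$ of size $O(T)$, whose variables include numerals $c_0,\ldots,c_T$ and inputs $i_1,\ldots,i_n$, with these properties.
\begin{enumerate}
\item In each solution the numerals are distinct, and $i_j=c_{a_j}$ for a list $a_1,\ldots,a_n$ that $M$ accepts.
\item If $M$ accepts $a_1,\ldots,a_n$ within bound $T$, there is a solution with $i_j=c_{a_j}$ for all $j$.
\end{enumerate}
It can be constructed in time $O(T)$ on a RAM and $O(T\log (T+1))$ on a multitape Turing machine.
\end{lem}
\begin{proof}
Let $M'$ be the machine of Lemma~\ref{lem:add}. Label its instructions $0,\ldots,q$, where $0$ is initial and $q\ge1$ is the only accepting instruction, which leaves the configuration unchanged. Let $B\ge\max(T,q)$ be a constant multiple of $T$ that serves as the bound in that lemma. Use numerals $c_0,\ldots,c_{B+1}$, constrained by $\G{Distinct}$, and impose $\G{In}(\bar\imath;c_0\cdots c_T)$.

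For each time $t\le B$ take \emph{state variables} for the program counter and the registers. For each $t<B$ take \emph{port variables} $g_t,g'_t$ and, for each array, $\mathit{addr}_t,\mathit{old}_t,\mathit{new}_t$. One $\G{In}$ constraint confines all state and port variables to $c_0,\ldots,c_B$, so that they denote numbers. We add three groups of constraints.

\emph{Successor.} The constraint $\G{Fun}(c_0\cdots c_B\,\bar g;\ c_1\cdots c_{B+1}\,\bar g')$ says that $g'_t$ denotes the successor of $g_t$.

\emph{Memory.} We let every step access every array once: it finds $\mathit{old}_t$ at $\mathit{addr}_t$ and leaves $\mathit{new}_t$ there. For each array form the lists
\[
 \bar m=c_0\cdots c_B\ \mathit{addr}_0\cdots\mathit{addr}_{B-1},\qquad
 \bar w=z_0\cdots z_B\ \mathit{new}_0\cdots\mathit{new}_{B-1}.
\]
Here $z_j$ is the initial content of cell $j$, which is an input variable or $c_0$. With new lists $\bar s,\bar p$, impose
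\[
 \G{Distinct}(\bar s)\AND\G{Apart}(\bar m;\bar s)\AND\lad(\bar m;\bar m)=\lad(\bar s;\bar p)\AND
 \G{Fun}(\bar s\,\bar p^{\circ};\ \bar w\,\overline{\mathit{old}}),
\]
where $\bar p^\circ$ consists of the last $B$ entries of $\bar p$. Every address occurs among the first $B+1$ entries of $\bar m$. By Lemma~\ref{lem:ptr}, the entry of $\bar p^\circ$ for time $t$ is therefore $s_h$, where $h$ is the latest earlier position of $\bar m$ with the same address. The last conjunct says precisely that $\mathit{old}_t=w_h$. So these constraints can be met iff each access finds the value most recently left at its address.

\emph{Control.} Equations fix the initial state and set the program counter at time $B$ to $c_q$. For each $t<B$ we require the state at time $t+1$ to follow from the state at time $t$ by the current instruction. An increment puts its operand on $g_t$ and takes its result from $g'_t$. A load puts its address on $\mathit{addr}_t$ and takes $\mathit{old}_t$. A store determines $\mathit{addr}_t$ and $\mathit{new}_t$, and $\mathit{new}_t=\mathit{old}_t$ for each array not being stored to. A guess leaves its target unconstrained. The other instructions need only equality tests and the numerals $c_0,\ldots,c_q$. The whole requirement is a fixed Boolean combination of equalities between boundedly many variables. By Lemma~\ref{lem:local} it costs $O(1)$ symbols for each $t$.

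By induction on $t$, a solution describes a run of $M'$, and this run accepts. That proves (1). Conversely, an accepting run within bound $B$, padded to $B$ steps, gives a solution: use address $0$ and operand $0$ at idle ports. That proves (2).

The problem consists of boundedly many linear-size constraints on lists of length $O(T)$, and $O(T)$ constraints of constant size. Each list and each group of constraints is produced by boundedly many sequential passes over earlier lists, with a counter supplying new variables. Indices have $O(\log(T+1))$ bits, which gives both time bounds.
\end{proof}

\subsection{Size and verification time}

A \emph{code} of $\bar x\in\Name^n$ is a list $\bar b\in\{1,\ldots,n\}^n$ such that $b_i=b_j$ iff $x_i=x_j$.

\begin{defi}[Verification with advice]
A machine $M$ \emph{verifies} an equivariant relation $R\subseteq\Name^n$ within bound $T$ if there is a list $\bar h$, the \emph{advice}, such that the following holds for every tuple $\bar x$ and every code $\bar b$ of it. The list $n\,\bar b\,\bar h$ has length and entries at most $T$. If $\bar x\in R$ then $M$ accepts this list within bound $T$, and otherwise $M$ does not accept it.
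\end{defi}

\begin{thm}[Size equals verification time]\label{thm:capture}\leavevmode
\begin{enumerate}
\item For each machine $M$ there is a constant $\kappa$ such that every relation verified by $M$ within bound $T$ has a definition of size at most $\kappa T$.
\item There is one machine that verifies, within bound $O(n+s)$, every $n$-ary relation having a definition of size $s$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) Take the problem of Lemma~\ref{lem:run} for inputs of the form $n\,\bar b\,\bar h$. Equate the input variables for $n$ and $\bar h$ with the appropriate numerals. For the remaining input variables $\bar y$, add $\G{In}(\bar y;c_1\cdots c_n)\AND\G{Same}(\bar x;\bar y)$. This says that $\bar y$ denotes a code of $\bar x$, and the claim follows from the lemma.

(2) The advice is the definition. Starting from the code, the machine guesses a number for each auxiliary variable; by equivariance, numbers up to $n+s$ suffice. It then checks the conditions of Lemma~\ref{lem:ref} by depth-first traversal of each term. An array records, for each value, the innermost open abstraction with that value. Entering an abstraction overwrites one entry and saves the old content on a stack, and leaving restores it. Each reference is thus found in constant time.
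\end{proof}

\subsection{Completeness and a lower bound}

\begin{lem}[One equation]\label{lem:one}
Every definition can be converted in linear time, on a RAM or a multitape Turing machine, into a definition of the same relation of the form $a\fr b\AND t=t'$. Here $a,b$ are variables, $t,t'$ have sort $\K{tm}$ and the same skeleton, and the size grows by at most a constant factor.
\end{lem}
\begin{proof}
Let $a,b$ be new variables with $a\fr b$. If the sides of some equation have different skeletons, the relation is empty and we use the equation $\K{var}\,a=\K{var}\,b$. Otherwise replace each original constraint $x\fr t$ by
\[
 \G{Same}(x\,x';a\,b)\AND\ab{x}\ab{x'}t=\ab{x'}\ab{x'}t,
\]
where $x'$ is a new variable associated with $x$. The first equation says that $x'\ne x$. Given this, the two sides of the second disagree exactly at the free leaves of $t$ with value $x$.

Combine the equations into one by tupling. Let $I=\K{lam}\ab{a}\K{var}\,a$. On both sides erase the existing constructors. Then replace each leaf $x$ by $\K{var}\,x$, each $\ab{x}u$ by $\K{lam}\ab{x}u$, each unit by $I$, and each $(u_1,\ldots,u_m)$ by $\K{app}(u_1,\cdots\K{app}(u_m,I)\cdots)$. References are unchanged, so Lemma~\ref{lem:ref} shows that the solutions are unchanged. All of this takes boundedly many passes with a stack.
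\end{proof}

\begin{thm}[Completeness for \NLIN]\label{thm:nlin}
Satisfiability of name-only problems is \NLIN-complete. It remains so for problems with one equation between terms of sort $\K{tm}$ and one freshness constraint between two variables.
\end{thm}
\begin{proof}
Membership is shown by the guess and check in Theorem~\ref{thm:capture}(2). For hardness, let $M$ accept a set within bound $T=O(n)$, chosen large enough to bound all inputs of length $n$. Map $a_1,\ldots,a_n$ to $\G{Run}_{n,T}$ together with the equations $i_j=c_{a_j}$, and apply Lemma~\ref{lem:one}.
\end{proof}

The freshness constraint cannot be dropped: name-only equations with matching skeletons are all satisfied by giving every variable the same name.

\begin{cor}[Improving the search]\label{cor:transfer}
Let $f$ be non-decreasing with $f(n)\ge n$. Name-only problems of size $n$ can be decided in deterministic RAM time $O(f(O(n)))$ iff every problem in \NLIN{} can.\qed
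\end{cor}

Exhaustive search over the equalities between variables takes time $2^{O(n\log n)}$. By the corollary, improving this to $2^{O(n)}$, for instance, is the same task as doing so for all of \NLIN.

For an unconditional bound we follow the route taken by Grandjean \cite{Gra90} for a problem on automata. We use the theorem of Paul, Pippenger, Szemer\'edi and Trotter \cite{PPST83} that some language is accepted in linear time by a nondeterministic multitape Turing machine but by no deterministic one.

\begin{thm}[No linear-time solver]\label{thm:tm}
No deterministic multitape Turing machine decides \NPS{} in time linear in the length of the input string. This holds even for the name-only problems with two constraints in Theorem~\ref{thm:nlin}.
\end{thm}
\begin{proof}
Let a nondeterministic multitape machine accept a language $A$ in time $O(N)$. We may take its tapes to be one-way infinite. Code tape symbols by bit strings of fixed length, with zeros for the blank. Cut the tapes into blocks of $\ell=\lceil\delta\log_2N\rceil$ cells, and read each block as a number.

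The effect of $\ell$ steps is determined by the state, the offsets of the heads in their blocks, the three blocks around each head, and $\ell$ nondeterministic choices. For a small constant $\delta>0$ there are $O(\sqrt N)$ such combinations. A RAM given $\ell$ and the blocks of the input can tabulate their effects in time $\sqrt N(\log N)^{O(1)}$. It can then simulate $\ell$ steps at constant cost, by guessing a row of the table and checking that it applies. So it accepts the blocked form of a word iff the word is in $A$, and does so within a bound $T=O(N/\log N)$.

Apply the reduction of Theorem~\ref{thm:nlin} to this RAM. A Turing machine can write the equations $i_j=c_{a_j}$ by copying the coded blocks of its input as binary indices. By Lemmas~\ref{lem:run} and~\ref{lem:one}, the rest takes time $O(T\log T)=O(N)$. A linear-time solver would therefore decide every such $A$ in deterministic linear time, contrary to \cite{PPST83}.
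\end{proof}

\section{The cost of encoding equivariant unification}\label{sec:eu}

We use the form of name-name equivariant unification given in \cite[Section~6]{Lak11}. A \emph{vertex} $v$ is a name constant or a name variable. Name-terms are
\[
 a,b::=v\mid Q\cdot v\mid(a\;b)\cdot v,
\]
where $Q$ is a variable ranging over finite permutations of $\Name$. A problem is a conjunction of equalities and disequalities between name-terms.

\subsection{Size against depth}

Lakin's translation has a variable $x_v$ for each vertex and a variable $x_{Q,v}$ for $Q\cdot v$. Each swapping receives a new variable constrained by \eqref{eq:swap}. The only superlinear part consists of the \emph{consistency constraints}. They make the constants pairwise distinct, and contain a copy of \eqref{eq:pair} for each $Q$ and each pair of vertices.

\begin{thm}[A linear translation]\label{thm:forward}
A name-name equivariant unification problem of size $n$ translates into a name-only problem of size $O(n)$ with the same solutions on the vertices, up to a permutation of $\Name$.
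\end{thm}
\begin{proof}
Keep the translation of terms, equalities and disequalities. Apply $\G{Distinct}$ to the variables for constants. For each $Q$, let $v_1,\ldots,v_m$ be the vertices to which it is applied in the problem, and impose $\G{Same}(x_{v_1}\cdots x_{v_m};x_{Q,v_1}\cdots x_{Q,v_m})$. The total size is $O(n)$. The $\G{Same}$ constraint says that $x_{v_i}\mapsto x_{Q,v_i}$ is a well-defined injection, which holds iff it extends to a finite permutation. By $\G{Distinct}$ and equivariance, any solution can be permuted so that the variable for each constant takes that constant as its value.
\end{proof}

The saving relies on deep nesting, whereas Lakin's constraints have depth $2$. The next theorem determines the price of limiting the depth.

\begin{thm}[Size against depth]\label{thm:depth}
Let $2\le d\le n$.
\begin{enumerate}
\item Every relation with a definition of size $n$ has a definition of depth at most $d$ and size $O(n^2/d)$.
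\item Every definition of depth at most $d$ of the relation $\G{Distinct}(\bar x)$ or $\G{Same}(\bar x;\bar y)$, on lists of length $n$, has size at least $\binom n2/(d+1)$.
\end{enumerate}
For these two relations the least size at depth at most $d$ is therefore $\Theta(n^2/d)$.
\end{thm}
\begin{proof}
(1) By Lemma~\ref{lem:one} we may start from $a\fr b\AND t=t'$, of size $O(n)$. Let $1\le e\le n$. List the abstractions of the common skeleton in preorder, and cut the list into $r=O(n/e)$ consecutive groups $I_1,\ldots,I_r$ of at most $e$ elements. Divide the leaves into $O(n/e)$ groups of at most $e$ elements. Among the abstractions above a leaf, inner ones come later in preorder. We can therefore resolve each leaf by inspecting $I_r,I_{r-1},\ldots,I_1$ in turn.

Give each leaf position $j$ auxiliary variables $g_{j,r},\ldots,g_{j,0}$. The value $a$ will mean that the leaf is still unresolved. Impose $g_{j,r}=a$. For each $h$ and each group $J$ of leaves, impose the relation saying that for all $j\in J$:
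\begin{itemize}
\item if $g_{j,h}\ne a$, then $g_{j,h-1}\ne a$;
\item if $g_{j,h}=a$, then, counting only abstractions in $I_h$, either leaf $j$ is free on both sides and $g_{j,h-1}=a$, or it refers to corresponding abstractions and $g_{j,h-1}\ne a$.
\end{itemize}
Finally use Lemma~\ref{lem:local} to say that the two leaves at position $j$ are equal if $g_{j,0}=a$. By Lemma~\ref{lem:ref}, these conditions can be met iff $t=t'$ holds, so they may replace the equation.

The relation for $(h,J)$ is equivariant and has $O(e)$ arguments. Take as advice the forest that the ancestor relation induces on $I_h\cup J$. With the traversal used in Theorem~\ref{thm:capture}(2), one fixed machine then verifies the relation within bound $O(e)$. By Theorem~\ref{thm:capture}(1) it has a definition whose size, and hence depth, is at most $\kappa e$ for an absolute constant $\kappa\ge1$. The total size is $O((n/e)^2e+n)=O(n^2/e)$.

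If $d\ge\kappa$, take $e=\lfloor d/\kappa\rfloor$. If $d<\kappa$, take $e=1$ and define the relations, now of bounded arity, by Lemma~\ref{lem:local}. This gives depth at most $2$ and size $O(n^2)=O(n^2/d)$.

(2) Take a solution in which all the distinguished variables have different values. Call a pair of names \emph{tested} if one is the value of a leaf and the other is the value of
\begin{itemize}
\item the variable of an abstraction above that leaf,
\item the corresponding leaf on the other side of its equation, or
\item the variable on the left of its freshness constraint.
\end{itemize}
Each leaf accounts for at most $d+1$ tested pairs. Suppose that $\{x_i,x_j\}$ is not tested, where $i\ne j$. Replace the name $x_j$ by the name $x_i$ throughout the valuation. No comparison relevant to Lemma~\ref{lem:ref} changes its outcome, so we still have a solution. It has $x_i=x_j$ and, in the case of $\G{Same}$, $y_i\ne y_j$. This is impossible, so all $\binom n2$ pairs are tested.
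\end{proof}

This theorem concerns definitions, which are name-only and preserve solutions. It does not restrict reductions that preserve only satisfiability, or encodings that use variables for terms.

\subsection{The reverse direction}

\begin{thm}[No linear translation back]\label{thm:back}
Let $R_n$ be the relation on two lists of length $n$ with the linear-size definition $\G{Distinct}(\bar c)\AND\G{In}(\bar x;\bar c)$. Suppose that the solutions of a name-name equivariant unification problem, restricted to name variables $\bar x\bar c$, form $R_n$. Then the problem contains at least $n\log_3n$ occurrences of swappings.
\end{thm}
\begin{proof}
Under a valuation, each occurrence of a term $(a\;b)\cdot v$ falls into one of three cases: $v=a$; or $v\ne a$ and $v=b$; or $v$ differs from both. For each function $f$ from $\{1,\ldots,n\}$ to itself, choose a solution $\theta_f$ with $x_i=c_{f(i)}$ for all $i$. We claim that $f=g$ whenever $\theta_f$ and $\theta_g$ give the same case at every occurrence. With $s$ occurrences this yields $3^s\ge n^n$, as required.

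Fix an injection $[\cdot,\cdot]:\Name^2\to\Name$ with $[m,m]=m$ for the finitely many constants $m$ of the problem. Put $\theta(v)=[\theta_f(v),\theta_g(v)]$ for each vertex $v$ of the problem; this fixes the constants. For each $Q$, the assignment
\[
 \theta(v)\longmapsto[\theta_f(Q\cdot v),\theta_g(Q\cdot v)]
\]
is a well-defined finite injection. Let $\theta(Q)$ be a finite permutation extending it.

By induction, $\theta(a)=[\theta_f(a),\theta_g(a)]$ for each name-term $a$ of the problem. For a swapping this holds because the case shared by $\theta_f$ and $\theta_g$ is also the case under $\theta$. Hence $\theta$ satisfies every equality and disequality of the problem. By the definition of $R_n$, for each $i$ there is a $j$ with $\theta(x_i)=\theta(c_j)$. Comparing the two coordinates gives $f(i)=j=g(i)$.
\end{proof}

\section{Counting name variables}\label{sec:k}

We now allow variables of all types, and let $k$ be the number of name variables. If the name variables of a problem are constrained to be pairwise distinct, satisfiability can be decided in polynomial time by nominal unification \cite[Remark~6.12]{Lak11}. Trying all identifications of name variables thus decides a problem of length $L$ in time $k^kL^{O(1)}$. We show that improving this search is equivalent to improving exhaustive search for general circuits.

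A \emph{swapping program} is a list of lines, each a swapping $(x\;y)$ of name variables or a composite $h\circ h'$ of two earlier lines. Once the name variables have values, each line $g$ denotes a permutation $\pi_g$.

\begin{lem}[Encoding swapping programs]\label{lem:slp}
Given a swapping program with last line $g_0$, one can construct in polynomial time a problem that expresses $X=\pi_{g_0}\cdot Y$, where $X$, $Y$ and all auxiliary variables have sort $\K{tm}$.
\end{lem}
\begin{proof}
Delete the lines on which $g_0$ does not depend. A \emph{use} of a line is an occurrence of it as an operand; in addition $g_0$ has one external use. Give every use $u$ two variables $X_u,Y_u$, taking $X,Y$ for the external use. For a line $g$ with uses $u_1,\ldots,u_m$, take variables $X_g,Y_g$ with
\[
 X_g=\K{app}(X_{u_1},\cdots\K{app}(X_{u_{m-1}},X_{u_m})\cdots),
\]
read as $X_g=X_{u_1}$ if $m=1$, and likewise for $Y_g$. If $g$ is $(x\;y)$, impose $\ab{x}\ab{y}X_g=\ab{y}\ab{x}Y_g$. If $g$ is $h\circ h'$, with uses $u$ of $h$ and $u'$ of $h'$, impose
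\[
 Y_{u'}=Y_g\AND Y_u=X_{u'}\AND X_g=X_u.
\]

Since $\K{app}$ is injective and commutes with permutations, $X_g=\pi_g\cdot Y_g$ holds iff $X_u=\pi_g\cdot Y_u$ holds for all uses $u$ of $g$. Induction from the first line, using \eqref{eq:swap}, shows that every solution has these properties.

Conversely, let $X=\pi_{g_0}\cdot Y$, and work backwards from the last line. On reaching $g$, all its uses have values with $X_u=\pi_g\cdot Y_u$. These determine $X_g$ and $Y_g$, and $X_g=\pi_g\cdot Y_g$. If $g$ is a swapping, its constraint holds. If $g$ is $h\circ h'$, put $Y_{u'}=Y_g$, $X_{u'}=Y_u=\pi_{h'}\cdot Y_g$ and $X_u=X_g$. These values satisfy the constraints of $g$ and maintain the invariant. Each use is assigned exactly once.
\end{proof}

\begin{thm}[Name variables and circuit inputs]\label{thm:circ}
There are polynomial-time reductions, preserving satisfiability in both directions,
\begin{enumerate}
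\item from Boolean circuits with $N$ inputs to problems with $(1+o(1))N/\log_2N$ name variables, all other variables having sort $\K{tm}$;
\item from problems with $k\ge1$ name variables to Boolean circuits with $k\lceil\log_2k\rceil$ inputs.
\end{enumerate}
\end{thm}
\begin{proof}
(1) We may assume that $N$ is large and that the gates are conjunctions and negations. Put $\ell=\lfloor\log_2(N/(\log_2N)^2)\rfloor$ and $r=\lceil N/\ell\rceil$. The name variables are $p_1,\ldots,p_5$, a variable $c_w$ for each $w\in\{0,1\}^\ell$, and $x_1,\ldots,x_r$. Their number is $5+2^\ell+r=(1+o(1))N/\log_2N$.

Use pairwise freshness constraints to make all the $p_j$ and $c_w$ distinct, and to make each $x_i$ differ from all the $p_j$. The variable $x_i$ represents a block of $\ell$ input bits: the block $w$ if $x_i=c_w$, and zeros if there is no such $w$. Every input of the circuit is represented by some valuation.

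Let $\rho$ be the cycle $(p_1\,p_2\,p_3)$. For each wire we construct a line of a swapping program that denotes $\rho$ if the wire is true and the identity if it is false. Composing from right to left, consider
\[
 (p_3\;c_w)\circ\bigl((p_1\;x_i)\circ(p_2\;c_w)\bigr)^2\circ(p_3\;c_w).
\]
If $x_i\ne c_w$, the two inner swappings are disjoint and the value is the identity. If $x_i=c_w$, the square is $(p_1\,p_2\,c_w)$ and the value is $\rho$. The product of these expressions over all $w$ whose $j$th bit is $1$ therefore serves for bit $j$ of block $i$.

Gates are handled by Barrington's method \cite{Bar89}. If $\pi=\rho^a$ with $a\in\{0,1\}$, then $\rho\circ\pi^2=\rho^{1-a}$, which gives negation. For a conjunction of $\rho^a$ and $\rho^b$, conjugate the second by a fixed permutation of the $p_j$ to obtain $\tau^b$, where $\tau=(p_3\,p_4\,p_5)$. The commutator of $\rho^a$ and $\tau^b$ is the identity unless $a=b=1$. In that case it is a $3$-cycle, because $\rho$ and $\tau$ move exactly one common point. A second fixed conjugation turns it into $\rho^{ab}$. No inversion operation is needed: the inverse of a $3$-cycle is its square, and fixed permutations are products of swappings. Each gate costs $O(1)$ lines.

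Apply Lemma~\ref{lem:slp} to the line for the output wire, and add $Y=\K{var}\,p_1$ and $X=\K{var}\,p_2$. An assignment to the name variables that meets the freshness constraints extends to a solution iff this line denotes $\rho$. That happens iff the represented input satisfies the circuit.

(2) The inputs give each name variable a label of $\lceil\log_2k\rceil$ bits. The circuit simulates the polynomial-time algorithm that identifies variables with equal labels, constrains the others to be distinct, and decides the resulting problem.
\end{proof}

\begin{cor}[Equal exponents]\label{cor:exp}
Let $L$ denote input length. The infimum of the $\gamma>0$ for which \NPS{} over the signature of the $\lambda$-calculus is decidable in time $k^{\gamma k}L^{O(1)}$ equals the infimum of the $\gamma>0$ for which satisfiability of circuits with $N$ inputs is decidable in time $2^{\gamma N}L^{O(1)}$.
\end{cor}
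\begin{proof}
In the first reduction $k\log_2k\le(1+o(1))N$. In the second, $N\le k\log_2k+k$. So an algorithm with exponent $\gamma$ for either problem gives one with exponent $\gamma+\varepsilon$ for the other, for every $\varepsilon>0$.
\end{proof}

\section{Related and future work}\label{sec:rel}

The closest earlier results are the \NP-hardness theorems of Cheney \cite{Che10} and of Lakin and Pitts \cite{LP09}, the algorithm and translation of \cite{Lak11}, and the \NP-completeness of nominal unification with atom-variables, due to Schmidt-Schau\ss, Sabel and Kutz \cite{SSK19}. These classify the problems up to polynomial reductions. We know of no earlier completeness result under linear-time reductions, unconditional time lower bound, or trade-off between size and depth for this constraint language. Name-only problems are succinctly presented equality constraints. The complexity of equality constraint languages was classified by Bodirsky and K\'ara \cite{BK08}, and their exact running times were studied by Jonsson and Lagerkvist \cite{JL20}.

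Grandjean proved that reducing incompletely specified automata is complete for nondeterministic linear time, and derived a lower bound for that problem from \cite{PPST83}; see \cite{Gra90,Gra94}. The passage from completeness to Theorem~\ref{thm:tm}, including the packing of tapes into words, follows his argument. Grandjean and Olive \cite{GO98} characterise \NLIN{} by existential second-order logic with unary functions. Theorem~\ref{thm:fun} shows that binders can take the place of such functions at constant cost.

Several techniques are borrowed. The quadratic conjunction in Theorem~\ref{thm:fun} is Ackermann's functional consistency condition \cite{Ack54}. Pointers to previous occurrences are used in Baker's parameterised matching \cite{Bak96}, and checking by a guessed sort goes back at least to Gurevich and Shelah \cite{GS89}. Theorem~\ref{thm:depth}(2) adapts the familiar adversary argument for element distinctness with equality tests, and Theorem~\ref{thm:back} is a fooling-set argument. Section~\ref{sec:k} combines Barrington's commutators, as applied to circuits over groups in \cite{BMPT97}, with the representation of a wire by a pair of terms from \cite{DKM84}. Packing logarithmically many bits into one variable is standard; see \cite{LMS18}.

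We have stated Corollaries~\ref{cor:transfer} and~\ref{cor:exp} as equivalences, and do not claim that exhaustive search is optimal in either. The exponential time hypothesis, formerly the usual basis for such claims, has been refuted; see \cite{MIT26} for a discussion. Nondeterministic Turing machines running in time $t$ can also be simulated in time $2^{\varepsilon t}$ for every $\varepsilon>0$ \cite{SS26}. Our equivalences identify what a corresponding advance for NPNAS must achieve: a faster simulation of linear-time random access machines, or a faster algorithm for circuits of arbitrary polynomial size.

We leave two questions. With variables for terms, \NPS{} is \NLIN-hard, but we have not shown that it belongs to \NLIN. We also have not determined whether the logarithmic loss in Theorem~\ref{thm:back} is the worst possible.

\section{Conclusion}\label{sec:conc}

Variables in binding position give a small constraint language the full power of random access memory. For name-only problems, the size of a definition matches nondeterministic verification time, satisfiability is \NLIN-complete, and restricting the depth to $d$ costs $\Theta(n^2/d)$ symbols in the worst case. With variables for terms, each of $k$ name variables is worth asymptotically $\log_2k$ inputs of an arbitrary circuit. Up to the losses in our reductions, any worst-case improvement in solving these constraints is an improvement in simulating general nondeterministic computation.

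\end{document}
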